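# DC decompositions and global cutting-plane methods: smoothness and optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the adaptive cutting-plane method of global Difference of Convex (DC) optimization needs when the decomposition $f=g-h$ is chosen as well as possible. For objectives of Hölder smoothness $s>2$ on a polytope in $\mathbb R^n$, the worst-case count is $\epsilon^{-\max\{n/s,(n-1)/4\}}$, up to logarithmic factors. The previous guarantee for objectives without low-rank structure is $O(\epsilon^{-n/2})$. For $C^4$ objectives with interior minimizers, an explicit nonsmooth decomposition gives $O(\epsilon^{-n/4})$. It is built from the smallest Hessian eigenvalue and does not depend on $\epsilon$. If the minimizers form a manifold of dimension $m\ge1$ with quadratic growth, this decomposition needs $\Theta(\epsilon^{-m/4})$ iterations, and no decomposition improves this order. On the same objectives, every fixed decomposition with a Lipschitz gradient needs $\Theta(\epsilon^{-m/2})$.

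## 1 Introduction

Outer approximation minimizes a DC function $f=g-h$ by replacing $g$ with a maximum of supporting cuts. The resulting lower model is minimized globally, and a cut is added at its minimizer, until the model error there is at most $\epsilon$ [15, 17]. Each iteration is a global optimization problem [11]. Since $f$ has many decompositions, it is natural to ask how small the best one can make the number of iterations.

Pirani [14] studied this question for $C^2$ decompositions. That work bounds the count by $O(\epsilon^{-d/2})$, where $d$ is the dimension spanned by the Hessian ranges of $g$, and shows that a quadratic $g$ attains the least dimension $d^\star$. However, $d^\star=n$ whenever $\nabla^2f$ is positive definite at one feasible point. Moreover, the lower bounds in [14] concern uniform approximation of $g$. They leave the complexity of the adaptive method undetermined.

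We determine it over all decompositions, smooth or not. Let $X$ be a full-dimensional polytope. Let $K_s(\epsilon;X)$ be the iteration count under the best decomposition, in the worst case over normalized objectives of smoothness $s>2$. Theorem 7.3 shows that

$$
c\,\epsilon^{-\nu}\le K_s(\epsilon;X)\le C\epsilon^{-\nu}\log^{2n+2}(1/\epsilon),
\qquad
\nu:=\max\Bigl\{\frac ns,\frac{n-1}4\Bigr\}. \tag{1}
$$

Four derivatives therefore halve the exponent $n/2$, with no rank assumption and no change to the method. For $n\ge2$ the gain stops at $s=4n/(n-1)$. A quartic polynomial already forces the exponent $(n-1)/4$ on every decomposition.

When the minimizers are interior, the decomposition needs no knowledge of the tolerance, the feasible set, or the optimal value. For $s=4$, put $\lambda(x)=-\lambda_{\min}(\nabla^2f(x))$ and $N_j=2^{-j}n^{-1/2}(\mathbb Z+\tfrac12)^n$. The decomposition is

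$$
h(x)=4\|x\|^2+12\sum_{j\ge1}4^{-j}\max\Bigl\{-\operatorname{dist}(x,N_j)^2,\ \frac{\lambda(x)}2-4^{-j}\Bigr\},
\qquad g=f+h. \tag{2}
$$

It gives $O(\epsilon^{-n/4})$ iterations for every starting point, choice of subgradients, and tie-breaking rule. The function $h$ is a sum of convex layers. Each layer is strongly convex where $f$ needs it and polyhedral where $f$ is nearly convex. At a $\delta$-optimal point the negative curvature of $f$ is $O(\sqrt\delta)$. The curved layers there cause an error of only $O(\delta)$ over distances of order $\delta^{1/4}$.

The results are also sharp for individual objectives. Suppose that the minimizers of a $C^4$ function form an interior manifold of dimension $m\ge1$, with quadratic growth. Theorem 8.1 shows that the optimal count is $\Theta(\epsilon^{-m/4})$ and that (2) attains it. Every fixed decomposition with a Lipschitz gradient needs $\Theta(\epsilon^{-m/2})$. On all such objectives, restricting to the smooth decompositions of [14] squares the number of iterations.

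The choice of decomposition has been studied within quadratic and polynomial families [2, 5]. In branch-and-bound, the cost of covering near-optimal sets is the cluster problem [6, 18], and $\alpha$BB methods adapt a convexifying term to local Hessian bounds [1, 12]. We use that local adaptation inside one globally convex function. Counting iterates by packings of near-optimal sets is standard in Lipschitz optimization [4]. The layers use Asplund's convex function $\|x\|^2-\operatorname{dist}(x,N)^2$ [3]. Our use of nonnegativity and of derivative-dependent scales follows ideas of Fefferman and Phong [7]. The exponent $n/s$ is classical for the evaluation complexity of global optimization [13]. That lower bound does not imply ours, because a decomposition may use complete knowledge of $f$. As in [14], we count subproblems solved exactly and do not bound the work inside them.

## 2 Lower models and support errors

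Throughout, $X\subset\mathbb R^n$ is compact with nonempty interior, and $0<\epsilon\le1/2$. Write

$$
\widehat X=\operatorname{conv}X,\qquad f^\star=\min_Xf,\qquad X_\delta=\{x\in X:f(x)\le f^\star+\delta\}.
$$

The closed unit ball is $\mathbb B$, and $B(x,r)=x+r\mathbb B$. The packing number $\mathcal P(S,\rho)$ is the largest size of a subset of $S$ with pairwise distances greater than $\rho$. The set $S$ is covered by $\mathcal P(S,\rho)$ balls of radius $\rho$ centered in $S$. Changing $\rho$ by a constant factor changes $\mathcal P(S,\rho)$ by at most a constant factor.

For $s>2$, set $p=\lceil s\rceil-1$. Let $\mathcal F^s$ consist of the functions $f\in C^p(\mathbb R^n)$ with

$$
\|\nabla^if(x)\|\le1\quad(1\le i\le p),\qquad
\|\nabla^pf(x)-\nabla^pf(y)\|\le\|x-y\|^{s-p}
$$

for all $x,y$, in the operator norm of multilinear forms. Any function of this smoothness near $\widehat X$ enters $\mathcal F^s$ after multiplication by a cutoff and a positive constant. We write $T_y(v)$ for the Taylor polynomial of $v\mapsto f(y+v)$ of degree $\min\{p,3\}$, and

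$$
\lambda(x):=-\lambda_{\min}(\nabla^2f(x))\le1,\qquad \lambda_+:=\max\{\lambda,0\}.
$$

Positive constants $c,C$ may change between lines. They depend on $n$, $s$, and further parameters where indicated. We write $A\asymp B$ for $cB\le A\le CB$.

A *decomposition* is a pair of continuous convex functions $g,h$ on $\widehat X$ with $f=g-h$, together with a nonempty set of admissible subgradients of $g$ at each point of $X$. If $g$ is given as a convex function on $\mathbb R^n$, all of $\partial g(x)$ is admissible unless stated otherwise. If $g$ is differentiable near $\widehat X$, we use its gradient. A *cut* at $x$ is a function $\ell(y)=g(x)+\langle\xi,y-x\rangle$ with $\xi$ admissible.

The following method is [15, Algorithm 3], also analyzed in [14].

> **Algorithm 1.** Take a cut $\ell_0$ at any $x_0\in X$. For $k=1,2,\ldots$:
>
> 1. Put $g_{k-1}=\max_{i<k}\ell_i$, and find a global minimizer $x_k$ of $g_{k-1}-h$ on $X$.
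> 2. Stop if the gap $\gamma_k:=g(x_k)-g_{k-1}(x_k)$ is at most $\epsilon$.
> 3. Otherwise take a cut $\ell_k$ at $x_k$.

The stopping index is denoted by $K$. Call a set $E$ *$\delta$-flat* if $g(y)-\ell(y)\le\delta$ for every $y\in E$ and every cut $\ell$ at a point of $E$.

**Lemma 2.1.** *Every run of Algorithm 1 has the following properties.*

1. *$f(x_k)\le f^\star+\gamma_k$.*
2. *If $i<k$ and $\gamma_k>\delta>0$, then no $\delta$-flat set contains both $x_i$ and $x_k$.*
3. *At termination, $\max_{i<K}\ell_i-h\ge f^\star-\epsilon$ on $X$.*

*Proof.* Since $g_{k-1}\le g$, we have $f(x_k)-\gamma_k=\min_X(g_{k-1}-h)\le f^\star$. This gives the first assertion. It gives the third because $f(x_K)\ge f^\star$. The second follows from $g(x_k)-\ell_i(x_k)\ge\gamma_k$. ∎

If the admissible subgradients have norm at most $G$, then sets of diameter $\delta/(2G)$ are $\delta$-flat. In that case every run is finite.

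## 3 Layered DC decompositions

Fix $f\in\mathcal F^s$. Our decompositions are specified by curvature levels $\mu_j=\theta^j$ with $1/4\le\theta<1$, and by mesh functions $\sigma_j:\mathbb R^n\to(0,1]$ with $\sigma_0=1$. For $j\ge1$ we also choose a function $\psi_j$ and a nonempty locally finite set $N_j$. Put

$$
d_j(x)=\operatorname{dist}(x,N_j),\qquad
P_j(x)=\|x\|^2-d_j(x)^2=\max_{z\in N_j}\{2\langle z,x\rangle-\|z\|^2\}.
$$

A *face* of a hyperplane arrangement is a nonempty set obtained by prescribing the sign, possibly zero, of each defining affine function. Faces are relatively open and convex. An arrangement of at most $H\ge1$ hyperplanes has at most $CH^n$ faces.

The data form a *layer system* if the following conditions hold for all $x$ and $j$. The constants, including $\theta$, $\kappa<1$, and $0<c_0\le1$, must depend only on $n,s$.

- **(A1)** $\sigma_j/2\le\sigma_{j+1}\le\kappa\sigma_j$, and $\sigma_j(y)\le C\sigma_j(x)$ for $y\in B(x,c_0\sigma_j(x))$.
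- **(A2)** $|f(y+v)-T_y(v)|\le C\mu_j\sigma_j(x)^2$ whenever $\|y-x\|,\|v\|\le c_0\sigma_j(x)$.
- **(A3)** $\psi_j+\frac12\|\cdot\|^2$ is convex. Moreover, $\psi_j>0$ where $\lambda>3\mu_j$, and $\psi_j\le-d_j^2$ where $\lambda\le\mu_j$.
- **(A4)** $d_j\le\sigma_j$ and $\mu_j\psi_j\le C\sigma_j^2\lambda_+$.
- **(A5)** There is an arrangement of at most $H_j$ hyperplanes such that $P_1,\ldots,P_j$ are affine on $F\cap B(x,c_0\sigma_j(x))$ for each of its faces $F$. Here $H_j\ge1$ is independent of $x$.

Given a layer system, define

$$
u_j=\max\{P_j,\ \|\cdot\|^2+\psi_j\},\qquad
h=12\sum_{j\ge1}\mu_ju_j,\qquad g=f+h. \tag{3}
$$

Each $u_j$ is convex, and (A4) gives

$$
\mu_j\bigl|u_j(x)-\|x\|^2\bigr|\le C\sigma_j(x)^2\bigl(\mu_j+\lambda_+(x)\bigr). \tag{4}
$$

By (A1), the series converges locally uniformly and $|h(x)|\le C(1+\|x\|^2)$. Thus $h$ is convex, and the Lipschitz constants of $g,h$ on bounded sets are bounded independently of $f$.

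**Proposition 3.1 (Convexification by a tail).** *For $I\ge1$, the function*

$$
w_I=f+12\sum_{j\ge I}\mu_ju_j
$$

*is convex on every convex subset of $\{\lambda\le3\mu_{I-1}\}$. In particular, $g=w_1$ is convex on $\mathbb R^n$.*

*Proof.* Fix $\tau>0$ and a point $y$ of such a subset. Near $y$, the function $f+\frac12(\lambda_+(y)+\tau)\|\cdot\|^2$ is convex.

If $\lambda(y)>0$, let $j$ be the least index with $\lambda(y)>3\mu_j$. Then $j\ge I$ and $\lambda(y)\le3\mu_{j-1}\le12\mu_j$. By (A3), $u_j=\|\cdot\|^2+\psi_j$ near $y$, so $u_j-\frac12\|\cdot\|^2$ is convex there. The other layers are convex.

Whatever the sign of $\lambda(y)$, it follows that $w_I+\frac\tau2\|\cdot\|^2$ is convex near $y$. Local convexity on a convex set implies convexity. Let $\tau\downarrow0$. ∎

**Proposition 3.2 (Uniform meshes).** *If $2<s\le4$, every $f\in\mathcal F^s$ has a layer system with $\sigma_j=2^{-j}$, $\mu_j=\sigma_j^{s-2}$, and $H_j\le C$.*

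*Proof.* Take $c_0=1$. Condition (A1) is immediate, and (A2) is Taylor's theorem.

Fix an even smooth probability density supported in $\mathbb B$. Let $f_j$ be the mollification of $f$ with this density at radius $(\mu_j/2)^{1/(s-2)}\asymp\sigma_j$. Evenness cancels the linear term in the expansion of $\nabla^2f$ when $s>3$, and derivatives of the density have integral zero. Hence

$$
\|\nabla^2f_j-\nabla^2f\|\le\mu_j/2,\qquad
\|\nabla^4f_j\|\le C\sigma_j^{s-4}=C\mu_j/\sigma_j^2.
$$

Put $\lambda_j=\max_{\|v\|=1}(-v^\top\nabla^2f_j\,v)$, so that $|\lambda_j-\lambda|\le\mu_j/2$. For a constant $0<\alpha\le1$, set

$$
\psi_j=\frac{\alpha\sigma_j^2}{\mu_j}(\lambda_j-2\mu_j),\qquad
N_j=\sigma_j\sqrt{2\alpha/n}\,(\mathbb Z+\tfrac12)^n.
$$

For small $\alpha$, the function $\psi_j$ is a supremum of functions with $1$-Lipschitz gradients. Thus $\psi_j+\frac12\|\cdot\|^2$ is convex. Since $d_j^2\le\alpha\sigma_j^2/2$, the remaining parts of (A3) and (A4) follow.

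Finally, $P_j$ is affine on each closed cube of the grid $\sigma_j\sqrt{2\alpha/n}\,\mathbb Z^n$. These grids are nested. The boundedly many hyperplanes of the $j$th grid that meet $B(x,\sigma_j)$ give (A5). ∎

For $s=4$, the functions $v^\top\nabla^2f\,v$ already have $1$-Lipschitz gradients. We then take $f_j=f$ and $\alpha=1/2$, and (3) becomes (2).

## 4 Support errors near the optimal value

Fix $D\ge1$ and $0<\eta\le1$. Constants may now depend on both. A *$\delta$-valley* is a finite set $Z\subset D\mathbb B$ for which some number $f_0$ satisfies

$$
f\ge f_0\ \text{ on }Z+\eta\mathbb B,\qquad f\le f_0+3\delta\ \text{ on }Z.
$$

We cover valleys by sets that are flat for the decomposition (3). The first step concerns nonnegative cubics.

**Lemma 4.1.** *If a polynomial $T$ of degree at most three is nonnegative on $[-2,2]^q$, then*

$$
\max_{[-2,2]^q}T\le C_q\max\{T(0),T(e_1),\ldots,T(e_q)\}.
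$$

*Proof.* By compactness and homogeneity, it suffices to show that $T=0$ when the right side vanishes. On each coordinate axis, $T$ then has two double zeros and so vanishes identically. Also $\nabla T(0)=0$, and $\nabla^2T(0)$ is positive semidefinite with zero diagonal, hence zero. Thus $T$ is a homogeneous cubic. Being odd and nonnegative, it vanishes. ∎

For $\delta\le1/2$, let $J(x)$ be the least $j$ with $\mu_j\sigma_j(x)^2\le\delta$. Condition (A1) implies

$$
\delta/16\le\mu_{J(x)}\,\sigma_{J(x)}(x)^2\le\delta,\qquad J(x)\asymp\log(1/\delta). \tag{5}
$$

**Theorem 4.2 (Local flat covers).** *There are $c_1>0$ and $0<\delta_0\le1/2$ with the following property. Let $Z$ be a $\delta$-valley with $\delta\le\delta_0$, let $z\in Z$, and put $J=J(z)$. Then $Z\cap B(z,c_1\sigma_J(z))$ is a union of at most $CH_J^n$ sets that are $\delta$-flat.*

*Proof.* Write $\sigma=\sigma_J(z)$, take $c_1=c_0/(3n)$, and put $E=Z\cap B(z,c_1\sigma)$. By (5), we can choose $\delta_0$ so that $J$ exceeds any given constant. In particular, we may assume $2\sigma\le\eta$.

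*The objective is small on a parallelepiped containing $E$.* Let $q$ be the dimension of the span of $E-z$. The case $q=0$ is trivial. Otherwise choose $v_1,\ldots,v_q\in E-z$ spanning the largest $q$-dimensional volume, and set

$$
\Phi(t)=z+\sum_it_iv_i,\qquad \Pi=\Phi([-2,2]^q)\subset B(z,c_0\sigma).
$$

Cramer's rule gives $E\subset\Phi([-1,1]^q)$. By (A2) and (5), the cubic $T_z(\Phi(t)-z)-f_0+C\delta$ is nonnegative on $[-2,2]^q$. Its values at $0,e_1,\ldots,e_q$ are $O(\delta)$. Lemma 4.1 yields

$$
0\le f-f_0\le C\delta\quad\text{on }\Pi. \tag{6}
$$

*The coarse layers are polyhedral on $\Pi$.* For $y\in\Pi$, let $v$ be an eigenvector of length $c_0\sigma$ for the smallest eigenvalue of $\nabla^2f(y)$. Both points $y\pm v$ lie in $B(z,\eta)$, so

$$
2f_0\le f(y+v)+f(y-v)\le2f(y)-c_0^2\sigma^2\lambda(y)+C\delta.
$$

By (5) and (6), $\lambda\le C\mu_J$ on $\Pi$. We can therefore choose $1\le I\le J$, with $J-I$ bounded by a constant, such that $\lambda\le\mu_{I-1}$ on $\Pi$. Condition (A3) gives

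$$
g=12\sum_{j<I}\mu_jP_j+w_I\quad\text{on }\Pi, \tag{7}
$$

and $w_I$ is convex on $\Pi$ by Proposition 3.1.

*The remainder is nearly affine.* For $y\in\Pi$, (4) and (A1) give

$$
\sum_{j\ge I}\mu_j\bigl|u_j(y)-\|y\|^2\bigr|
\le C\mu_J\sum_{j\ge I}\sigma_j(y)^2\le C\mu_J\sigma^2\le C\delta.
$$

Also $\sum_{j\ge I}\mu_j\|y-z\|^2\le C\delta$. Together with (6), these bounds show that subtracting an affine function from $w_I$ leaves a convex function $w$ with $|w|\le C\delta$ on $\Pi$. Consequently $w\circ\Phi$ is $C\delta$-Lipschitz on $[-3/2,3/2]^q$.

*The cover.* Take the arrangement in (A5) for $z$ and $J$. Let $x,y\in E$ lie in the same face $F$. Since $F$ is relatively open, the point $x'=x-t(y-x)$ lies in $F\cap\Phi([-3/2,3/2]^q)$ for small $t>0$. Every cut $\ell$ at $x$ satisfies $\ell(x')\le g(x')$, and hence

$$
g(y)-\ell(y)\le g(y)-g(x)+\frac{g(x')-g(x)}t.
$$

By (7), $g-w$ is affine on $[x',y]$. Replacing $g$ by $w$ therefore leaves the right side unchanged. It follows that

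$$
g(y)-\ell(y)\le C\delta\,\|\Phi^{-1}y-\Phi^{-1}x\|.
$$

Divide $[-1,1]^q$ into a bounded number of cubes so small that this bound is at most $\delta$ within each cube. Intersect their images with $E$ and with the $CH_J^n$ faces. ∎

**Corollary 4.3.** *Let $2<s\le4$, and use the layers of Proposition 3.2. For $\delta\le\delta_0$, every $\delta$-valley $Z$ is a union of at most $C\,\mathcal P(Z,\delta^{1/s})$ sets that are $\delta$-flat.*

*Proof.* Here $H_J\le C$, and (5) gives $\sigma_J\asymp\delta^{1/s}$. Cover $Z$ by balls centered in $Z$ and apply Theorem 4.2. ∎

## 5 Adapted meshes for higher smoothness

In this section $s>4$, so $p\ge4$. We use a coarser mesh where the fourth and higher derivatives are small. Put $\mu_j=4^{-j}$ and $a_i(x)=\|\nabla^if(x)\|$, and define

$$
\begin{aligned}
U_j(x,r)&=\max\{\mu_jr^{-2},\ a_2(x)r^{-2},\ a_3(x)r^{-1}\},\\
V(x,r)&=\max\Bigl\{r^{s-4},\ \max_{4\le i\le p}a_i(x)r^{i-4}\Bigr\}.
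\end{aligned}
$$

For $t\ge1$,

$$
U_j(x,tr)\le U_j(x,r)/t,\qquad V(x,r)\le V(x,tr)\le t^{s-4}V(x,r). \tag{8}
$$

Since $U_j(x,1)\le1=V(x,1)$, there is a unique $r_j(x)\in(0,1]$ at which $U_j=V$. Denote the common value by $L_j(x)\le1$, and set

$$
\sigma_j(x)=\sqrt{\mu_j/L_j(x)}\le r_j(x).
$$

Then $\sigma_0=1$. With $r=r_j(x)$ and $L=L_j(x)$, the definition and Taylor's theorem give

$$
a_i(x)\le Lr^{4-i},\qquad
\|\nabla^if(y)-\nabla^if(x)\|\le Ct^{s-p}Lr^{4-i} \tag{9}
$$

for $2\le i\le p$, $0<t\le1$, and $\|y-x\|\le tr$.

**Proposition 5.1 (Adapted layers).** *These levels and meshes belong to a layer system with $H_j\le Cj$.*

*Proof.* *Meshes.* By (9), there is $0<t_0\le1$ such that $U_j(y,r)$ and $V(y,r)$ lie in $[3L/4,5L/4]$ for $\|y-x\|\le t_0r$. Then (8) forces $r/2\le r_j(y)\le2r$. Thus

$$
r_j(y)\asymp r_j(x),\quad L_j(y)\asymp L_j(x),\quad \sigma_j(y)\asymp\sigma_j(x)
\qquad\bigl(\|y-x\|\le t_0r_j(x)\bigr). \tag{10}
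$$

Next, $U_{j+1}\le U_j\le4U_{j+1}$. Hence $t=r_j/r_{j+1}\ge1$, and (8) gives

$$
1\le L_j/L_{j+1}\le\min\{t^{s-4},4/t\}\le4^{(s-4)/(s-3)}.
$$

This proves (A1), with $\kappa=2^{-1/(s-3)}$ and $c_0=t_0/4$. Condition (A2) follows from (9) with $i=4$, because $L_j\sigma_j^4=\mu_j\sigma_j^2$.

*Nets.* We use the standard construction for slowly varying scales [9, Section 1.4]. Let $\rho$ be either $r_j$ or $\sigma_j$, and let $0<\tau\le t_0/2$. Choose a maximal set $N(\rho,\tau)$ whose distinct points satisfy $\|z-z'\|>\tau\min\{\rho(z),\rho(z')\}$. It is locally finite because $\rho\ge2^{-j}$.

By maximality, each $x$ has a net point $z$ with $\|x-z\|\le\tau\min\{\rho(x),\rho(z)\}$. By (10) and a volume comparison, at most $C\tau^{-n}$ net points satisfy $\|x-z\|\le t_0\max\{\rho(x),\rho(z)\}$.

*The functions $\psi_j$.* Fix a smooth $\chi\ge0$, supported in $\mathbb B$ and equal to one on $\frac12\mathbb B$. For $\alpha>0$, put

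$$
\omega_j(x)=\alpha\sum_{z\in N(r_j,t_0/2)}\frac1{L_j(z)}\,\chi\Bigl(\frac{x-z}{t_0r_j(z)}\Bigr),
\qquad \psi_j=\omega_j\,(\lambda-2\mu_j).
$$

The net properties give $\omega_j\ge c\alpha/L_j$ and $\|\nabla^i\omega_j\|\le C\alpha/(L_jr_j^i)$ for $i=0,1,2$. For a unit vector $v$, the function $\phi_v=-v^\top\nabla^2f\,v-2\mu_j$ satisfies $\|\nabla^i\phi_v\|\le3L_jr_j^{2-i}$ for the same $i$. The product rule yields $\|\nabla^2(\omega_j\phi_v)\|\le C\alpha$.

Fix $\alpha$ so that this bound is at most one. Since $\psi_j=\sup_v\omega_j\phi_v$, the function $\psi_j+\frac12\|\cdot\|^2$ is convex. We have $\mu_j\omega_j\asymp\sigma_j^2$. Take $N_j=N(\sigma_j,\tau)$ with a constant $\tau$ so small that $d_j^2\le\tau^2\sigma_j^2\le\mu_j\omega_j$. Conditions (A3) and (A4) follow.

*Hyperplanes.* Let $1\le i\le j$ and $y\in B(x,c_0\sigma_j(x))$. A point of $N_i$ nearest to $y$ lies within $(2c_0+\tau)\sigma_i(x)\le t_0\sigma_i(x)$ of $x$. There are at most $C$ such candidates. Take their pairwise bisectors, for all $i\le j$. On each face of this arrangement, the distances to the candidates of each level have a fixed order. This proves (A5). ∎

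**Theorem 5.2 (Flat covers for higher smoothness).** *Use the layers of Proposition 5.1. For $\delta\le\delta_0$, every $\delta$-valley is a union of at most $C\delta^{-\nu}\log^{n+2}(1/\delta)$ sets that are $\delta$-flat.*

*Proof.* Sort the points $z$ of the valley by $J=J(z)$ and by the dyadic number $r\le1$ with $r/2<r_J(z)\le r$. Since $r_J\ge2^{-J}$, there are at most $C\log^2(1/\delta)$ classes. Fix a nonempty class $Z'$, and put

$$
\sigma=\sqrt{\delta/\mu_J},\qquad L=\mu_J^2/\delta,\qquad R=L^{1/(s-4)}.
$$

By (5), $\sigma/4\le\sigma_J\le\sigma$ and $L\le L_J\le16L$ on $Z'$. Therefore

$$
\delta=L\sigma^4,\qquad \sigma\le4r,\qquad r\le CR,\qquad R\le1. \tag{11}
$$

By Theorem 4.2 and $H_J\le C\log(1/\delta)$, it suffices to prove $\mathcal P(Z',\sigma)\le C\delta^{-\nu}$.

*Step 1: $\mathcal P(Z',r)\le Cr^{1-n}/R$.* Suppose that the maximum defining $V(z,r_J(z))$ is attained by its first term at some $z\in Z'$. Then $R\asymp r$, and the volume bound $Cr^{-n}$ suffices.

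Otherwise, each $z\in Z'$ has $a_i(z)\ge cLr^{4-i}$ for some $4\le i\le p$. By (9), there are a partial derivative $\phi$ of $f$ of order $i-1$ and a coordinate $l$ such that

$$
|\partial_l\phi|\ge b,\qquad|\phi|\le Cbr\qquad\text{on }B(z,cr), \tag{12}
$$

where $b$ is a fixed small multiple of $Lr^{4-i}$. There are boundedly many choices of $(i,\phi,l)$. Fix one, and let $G\subset(D+1)\mathbb B$ be the set where both inequalities in (12) hold.

Cover each chord of $(D+1)\mathbb B$ parallel to $e_l$ by $C/R$ intervals of length $c_2R$. On each interval, $\partial_l\phi$ differs from a polynomial $Q$ of degree at most $p-i$ by at most

$$
(c_2R)^{s-i}=c_2^{\,s-i}LR^{4-i}\le b/4.
$$

Here the constant $c_2$ is small, and we used $i\ge4$ and $r\le CR$. Within the interval, $G$ is contained in $\{|Q|\ge3b/4\}$, which has boundedly many components. On each component $|\partial_l\phi|\ge b/2$, so $\phi$ is monotone and $G$ has length at most $Cr$ there.

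Fubini's theorem gives $\operatorname{vol}G\le Cr/R$. Since $G$ contains the corresponding balls in (12), the packing bound follows.

*Step 2: for a small constant $c_3$ and each $z\in Z'$,*

$$
\mathcal P\bigl(Z'\cap B(z,c_3r),\sigma\bigr)\le C(r/\sigma)^{n-1}. \tag{13}
$$

This is immediate if $\sigma/r$ is bounded below. We may thus assume that $\sigma/r$ is smaller than any needed constant. Since $\mu_J=L\sigma^2$, the first term does not attain the maximum defining $U_J(z,r_J(z))$. Hence $a_2(z)\ge Lr^2/4$ or $a_3(z)\ge Lr/2$.

We show that $a_2(z)\ge cLr^2$ also in the second case. For $t\le\min\{\eta,1/2\}$ and $\|v\|\le tr$, (9) gives

$$
0\le f(z+v)-f_0\le f(z+v)+f(z-v)-2f_0\le6\delta+a_2(z)t^2r^2+CLt^4r^4.
$$

After enlarging $C$, the same upper bound holds for $|T_z(v)-f_0|$. Equivalence of norms on cubics then gives

$$
a_3(z)t^3r^3\le C\bigl(L\sigma^4+a_2(z)t^2r^2+Lt^4r^4\bigr).
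$$

Fix $t$ small enough to absorb the last term into the left side. The first term is absorbed because $\sigma/r$ is small. This proves $a_2(z)\ge cLr^2$.

By (9), some second derivative now satisfies $|\partial_l\partial_kf|\ge cLr^2$ on $B(z,2c_3r)$. For $y\in Z'$, a step of length $\sigma$ against the gradient gives

$$
0\le3\delta-\sigma\|\nabla f(y)\|+CLr^2\sigma^2.
$$

Together with the Hessian bound in (9), this yields $\|\nabla f\|\le CLr^2\sigma$ on $B(y,\sigma)$. The set

$$
B(z,2c_3r)\cap\{|\partial_kf|\le CLr^2\sigma\}
$$

therefore contains $B(y,\sigma)$ for all $y\in Z'\cap B(z,c_3r)$. It meets each line parallel to $e_l$ in length at most $C\sigma$, so its volume is at most $Cr^{n-1}\sigma$. This proves (13).

*Step 3.* The two bounds give

$$
\mathcal P(Z',\sigma)\le\frac{C\sigma^{1-n}}R
=CR^{-n}\Bigl(\frac{R^s}\delta\Bigr)^{(n-1)/4}.
$$

By (11), $R^s=LR^4\ge c\delta$, so $c\delta^{1/s}\le R\le1$. The right side is a monomial in $R$ and is largest at an endpoint. The endpoint values are $C\delta^{-n/s}$ and $C\delta^{-(n-1)/4}$. ∎

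## 6 Iteration bounds for global DC optimization

We first assume that the constraints do not affect the optimal value locally:

$$
f\ge f^\star\quad\text{on }X+\eta\mathbb B. \tag{14}
$$

By compactness of $\partial X$, this holds for some $\eta>0$ whenever all global minimizers are interior.

**Theorem 6.1 (One decomposition for all tolerances).** *Let $f\in\mathcal F^s$. Use the decomposition (3), with the layers of Proposition 3.2 or 5.1. If $X\subset D\mathbb B$ satisfies (14), every run of Algorithm 1 has*

$$
K\le
\begin{cases}
C\epsilon^{-n/s},&2<s\le4,\\
C\epsilon^{-\nu}\log^{n+2}(1/\epsilon),&s>4.
\end{cases}
$$

*For $s\le4$, the following instance-dependent bound also holds:*

$$
K\le C\sum_{\delta\in\{\epsilon,2\epsilon,4\epsilon,\ldots\},\ \delta\le1}\mathcal P(X_{2\delta},\delta^{1/s}). \tag{15}
$$

*The constants depend only on $n,s,D,\eta$.*

*Proof.* The subgradients of $g$ are uniformly bounded on $X$. By Lemma 2.1, the run is finite and at most $C$ iterations have gap greater than $\delta_0$.

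Group the other nonterminal iterations by the conditions $\delta<\gamma_k\le2\delta$, where $\delta=2^i\epsilon\le\delta_0$ and $i\ge0$. By Lemma 2.1 and (14), the iterates in one group form a $\delta$-valley contained in $X_{2\delta}$. No $\delta$-flat set contains two of them. Apply Corollary 4.3 or Theorem 5.2 and sum over the groups. The power bounds follow by summing a geometric series. ∎

On a polytope, (14) can be removed at a logarithmic cost by letting the decomposition depend on $\epsilon$ and $X$. We glue local decompositions, in the spirit of Hartman's theorem that locally DC functions are DC [8].

**Theorem 6.2 (Polytopes).** *Let $X$ be a full-dimensional polytope. For every $f\in\mathcal F^s$ and every $\epsilon$, there is a decomposition for which all runs satisfy*

$$
K\le C\epsilon^{-\nu}\log^{2n+2}(1/\epsilon).
$$

*The constant depends only on $X$ and $s$.*

*Proof.* Write $X=\{x:b_i(x)\ge0\text{ for all }i\}\subset D\mathbb B$, with finitely many nonconstant affine functions $b_i$. Dilation about an interior point shows that, for a suitable $\tau=c\epsilon$,

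$$
\{x:b_i(x)\ge-\tau\text{ for all }i\}\subset X+\epsilon\mathbb B.
$$

On this set $f\ge f^\star-\epsilon$.

Cut $X$ by all hyperplanes $b_i=2^l\tau$, $l\ge0$, that meet it. This produces at most $C\log^n(1/\epsilon)$ closed full-dimensional cells $W$. On a cell, each $b_i$ ranges in $[0,\tau]$ or in an interval $[t,2t]$. Hence $b_i\ge-\tau$ on $W+W-W$.

By John's ellipsoid theorem, there is an invertible affine map $A$ with

$$
D\mathbb B\subset Y:=A^{-1}W\subset nD\mathbb B.
$$

Its linear part has norm at most one because $W\subset D\mathbb B$. Thus $f\circ A\in\mathcal F^s$. Since $Y+2\mathbb B\subset Y+Y-Y$,

$$
f\circ A\ge f^\star-\epsilon\quad\text{on }Y+2\mathbb B. \tag{16}
$$

Apply (3) to $f\circ A$ and transform back. This gives a function $g_W$ such that $g_W$ and $g_W-f$ are convex on $\mathbb R^n$.

Let $\Psi=\sum_{i,l}|b_i-2^l\tau|$, summed over the chosen hyperplanes. Let $\Psi_W$ be the affine function equal to $\Psi$ on $W$. Then $\Psi_W<\Psi$ on $X\setminus W$. Define

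$$
g=\max_W\{g_W+M\Psi_W\},\qquad h=g-f.
$$

Both are maxima of convex functions. By compactness, we can take $M$ so large that, within $X$, the piece indexed by $W$ attains the maximum only in the neighborhood $A(Y+\operatorname{int}\mathbb B)$ of $W$. Declare the subgradients of active pieces admissible.

Assign each nonterminal iterate to the piece that supplies its cut. For two iterates assigned to $W$, the support error of $g$ equals that of $g_W$. After applying $A^{-1}$, these iterates lie in $Y+\mathbb B$. By (16), those with $\delta<\gamma_k\le2\delta$, where $\delta\ge\epsilon$, form a $\delta$-valley for $f\circ A$. Its parameters are $f_0=f^\star-\epsilon$, $\eta=1$, and radius $nD+1$.

The count in Theorem 6.1 therefore bounds the number of iterates assigned to $W$ by $C\epsilon^{-\nu}\log^{n+2}(1/\epsilon)$, independently of $M$. Sum over the cells. ∎

## 7 Sharpness over all decompositions

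An *$\epsilon$-certificate* is a finite family of affine minorants $\ell_i$ of $g$ on $\widehat X$ such that $\max_i\ell_i-h\ge f^\star-\epsilon$ on $X$. By Lemma 2.1, a run of length $K$ produces a certificate of size $K$. We bound the size of every certificate, so the results apply to any rule for selecting cuts.

An affine minorant $\ell$ *serves* a global minimizer $x$ if $g(x)-\ell(x)\le\epsilon$. Each global minimizer is served by some member of a certificate.

**Lemma 7.1 (Minimizers sharing a cut).** *Suppose that one affine minorant serves the minimizers $x$ and $y$, with a tolerance $\epsilon\ge0$. Put $\phi(t)=f(x+t(y-x))-f^\star$. Then*

$$
\epsilon\ge\tau\phi(t)-\phi(\tau t)\qquad(0\le t,\tau\le1).
$$

*Proof.* Convexity gives $0\le g-\ell\le\epsilon$ on $[x,y]$. The restriction $\zeta$ of $\ell-h-f^\star$ to this segment is concave and satisfies $\phi-\epsilon\le\zeta\le\phi$. Hence

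$$
\phi(\tau t)\ge(1-\tau)\zeta(0)+\tau\zeta(t)\ge\tau\phi(t)-\epsilon. \qquad∎
$$

The conclusion involves only $f$. We apply it first under the following condition.

**(M)** The function $f$ is $C^4$ near $\widehat X$. Its global minimizers on $X$ form a compact $C^2$ submanifold $\mathcal M\subset\operatorname{int}X$ without boundary, of dimension $m\ge1$. For some $c>0$, one has $f-f^\star\ge c\operatorname{dist}(\cdot,\mathcal M)^2$ on $X$.

This is the Morse–Bott condition for nonisolated minimizers. Its relation to other growth conditions is described in [16].

**Proposition 7.2.** *Under (M), there is a set $\mathcal U\subset\mathcal M$, diffeomorphic to a closed $m$-dimensional ball, such that*

$$
\|x-y\|^4\le C\epsilon \tag{17}
$$

*whenever one affine minorant serves both $x,y\in\mathcal U$ with tolerance $\epsilon\ge0$. Consequently every $\epsilon$-certificate has at least $c\epsilon^{-m/4}$ members. The set and the constants depend on $f$ and $X$, but not on the decomposition.*

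*Proof.* Choose $\bar x\in\mathcal M$ farthest from the origin. In orthonormal coordinates centered at $\bar x$, write $\mathcal M$ locally as a graph $(u,\Gamma(u))$ over its tangent space. Let the first normal coordinate point toward the original origin. Since $\mathcal M$ lies in a ball that touches it at $\bar x$, we have $\nabla^2\Gamma_1(0)\succ0$.

Let $\mathcal U$ be the graph over a small closed ball. For $u,u'$ in this ball,

$$
\bigl\|(1-t)\Gamma(u)+t\Gamma(u')-\Gamma((1-t)u+tu')\bigr\|\asymp t(1-t)\|u-u'\|^2.
$$

The upper bound follows from $\Gamma\in C^2$, and the lower bound from strong convexity of $\Gamma_1$.

Near $\bar x$, the distance from $(u,w)$ to $\mathcal M$ is comparable to $\|w-\Gamma(u)\|$. Also $f-f^\star\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ there, by (M) and because $\nabla f=0$ on $\mathcal M$. For $x,y\in\mathcal U$ we obtain

$$
\phi(t)\asymp t^2(1-t)^2\|x-y\|^4.
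$$

Lemma 7.1 with $t=1/2$ gives $\epsilon\ge(c\tau-C\tau^2)\|x-y\|^4$. A small fixed $\tau$ proves (17). Covering $\mathcal U$ by sets of diameter $C\epsilon^{1/4}$ requires $c\epsilon^{-m/4}$ sets. ∎

Formally, $K_s(\epsilon;X)$ is the least integer $K$ such that every $f\in\mathcal F^s$ has a decomposition for which all runs of Algorithm 1 stop within $K$ iterations.

**Theorem 7.3 (Optimal iteration exponent).** *Let $X$ be a full-dimensional polytope, $s>2$, and $\nu=\max\{n/s,(n-1)/4\}$. Then*

$$
c\,\epsilon^{-\nu}\le K_s(\epsilon;X)\le C\epsilon^{-\nu}\log^{2n+2}(1/\epsilon),
$$

*with constants depending only on $X$ and $s$. The lower bound holds already among objectives satisfying $f\ge f^\star$ on $\mathbb R^n$.*

*Proof.* The upper bound is Theorem 6.2. For the lower bound we may assume that $\epsilon$ is small.

For a constant $\beta=\beta(n,s)>0$ and every $0<\rho\le1$, the function

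$$
f(x)=\beta\rho^s\sum_{i=1}^n\sin^2(\pi x_i/\rho)
$$

belongs to $\mathcal F^s$. For small $\rho$, its minimizers are the points of $X\cap\rho\mathbb Z^n$, and there are at least $c\rho^{-n}$ of them. Given two distinct minimizers $x,y$, choose $t$ with $\|t(y-x)\|_\infty=\rho/2$. Then

$$
\phi(t)\ge\beta\rho^s,\qquad \phi(\tau t)\le\beta\rho^sn\pi^2\tau^2/4.
$$

If one minorant serves both, Lemma 7.1 with $\tau=2/(n\pi^2)$ gives $\epsilon\ge\beta\rho^s/(n\pi^2)$. Choose $\rho^s=2n\pi^2\epsilon/\beta$. Each minimizer then needs its own minorant, so every certificate has at least $c\epsilon^{-n/s}$ members.

For $n\ge2$, choose a ball $B(\bar x,r)\subset\operatorname{int}X$. Multiply $(\|x-\bar x\|^2-r^2)^2$ by a nonnegative smooth cutoff equal to one near $X$, and then by a small constant. The result belongs to $\mathcal F^s$ and satisfies (M) with $m=n-1$. Proposition 7.2 gives the lower bound $c\epsilon^{-(n-1)/4}$. ∎

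In particular, for $2<s\le4$ the bound $C\epsilon^{-n/s}$ in Theorem 6.1 is optimal up to its constant.

**Remark 7.4.** Some restriction on the constraints is necessary. Let $f(x)=\|x\|^2$ on the shell $1\le\|x\|\le2$. Lemma 7.1 with $t=1$ and $\tau=1/2$ shows that minimizers sharing a cut are within distance $2\sqrt\epsilon$. Every decomposition therefore needs $c\epsilon^{-(n-1)/2}$ iterations. We do not determine the exponent for curved convex sets with active constraints.

## 8 Manifolds of minimizers and smooth decompositions

Under (M), the optimal count can be determined for each objective, without logarithmic factors. So can the count for each smooth decomposition.

**Theorem 8.1 (Square-root law).** *Suppose that $f$ and $X$ satisfy (M). The following hold for all runs of Algorithm 1 as $\epsilon\downarrow0$.*

1. *Every decomposition, even one depending on $\epsilon$, has $K=\Omega(\epsilon^{-m/4})$.*
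2. *The decomposition (2), applied after normalizing $f$ into $\mathcal F^4$, has $K=\Theta(\epsilon^{-m/4})$.*
3. *Every fixed decomposition with $\nabla g$ Lipschitz near $\widehat X$ has $K=\Theta(\epsilon^{-m/2})$.*

*Proof.* The first assertion follows from Proposition 7.2. By quadratic growth, $X_{2\delta}$ lies within distance $C\sqrt\delta$ of $\mathcal M$. Hence

$$
\mathcal P(X_{2\delta},\rho)\le C\rho^{-m}\qquad(\sqrt\delta\le\rho\le1). \tag{18}
$$

Taking $\rho=\delta^{1/4}$ in (18) and summing in (15) proves the second assertion.

Now let $\nabla g$ be Lipschitz, and allow constants to depend on $g$. Subsets of $X$ of diameter $c\sqrt\delta$ are $\delta$-flat. Group the gaps dyadically as in Theorem 6.1, and use (18) with $\rho=\sqrt\delta$. This gives $K\le C\epsilon^{-m/2}$.

For the reverse inequality, we first show that $\nabla g$ is injective on $\mathcal U$. If $\nabla g(x)=\nabla g(y)$, the cuts at $x$ and $y$ coincide by convexity. This cut serves both points with tolerance zero, so (17) gives $x=y$.

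Thus $\nabla g(\mathcal U)$ is homeomorphic to a closed $m$-dimensional ball. By Szpilrajn's theorem, a separable metric space of topological dimension $m$ has positive $m$-dimensional Hausdorff measure [10, Chapter VII]. The $m$-dimensional Hausdorff content of $\nabla g(\mathcal U)$ is therefore positive. Covering this set by balls of radius $\rho$ requires at least $c\rho^{-m}$ balls.

Suppose that $\ell$ serves $x\in\mathcal U$. The function $g-\ell$ is nonnegative on $X$ and at most $\epsilon$ at $x$. For small $\epsilon$, a step of length $\sqrt\epsilon$ against its gradient stays in $X$ and gives

$$
0\le\epsilon-\sqrt\epsilon\,\|\nabla g(x)-\nabla\ell\|+C\epsilon.
$$

Balls of radius $C\sqrt\epsilon$ around the slopes of any certificate therefore cover $\nabla g(\mathcal U)$. Hence $K\ge c\epsilon^{-m/2}$. ∎

**Example 8.2 (A sphere of minimizers).** Let $n\ge2$ and $f(x)=(\|x\|^2-1)^2$ on $X=[-2,2]^n$. Its Hessian is positive definite outside the unit ball. Thus $d^\star=n$, and the guarantee of [14] is $O(\epsilon^{-n/2})$.

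Condition (M) holds with $m=n-1$. Every fixed $C^2$ decomposition needs $\Theta(\epsilon^{-(n-1)/2})$ iterations. The decomposition (2) needs $\Theta(\epsilon^{-(n-1)/4})$, and no decomposition or rule for selecting cuts improves this order.
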